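# Undecidability of future timeline-based planning over dense time with one value and one disjunction-free trigger rule

Claude

*Autonomous unpublished manuscript*

## Abstract

In timeline-based planning, a system is described by state variables whose evolutions (timelines) must obey a set of synchronization rules. Over dense time, plan existence is undecidable even under the *future semantics*, where a trigger rule may only select tokens that start no earlier than its trigger. The known proof stores a counter machine in the values of a variable, in its transition function, and in a family of disjunctive rules. We show that none of these resources is needed. The problem is undecidable for *one variable with one value*, *one fixed disjunction-free trigger rule*, and one disjunction-free goal, which is the only input. The atoms of the trigger rule form a path, all intervals are one-sided, and the only finite endpoints are 0 and 1. Under the standard semantics, plan existence for the same domains is in PSPACE. Thus the future semantics, which was introduced to recover decidability, can also destroy it.

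## 1 Introduction

*Timeline-based planning* (TP) models a system as a collection of *state variables* [8]. The history of a variable is a *timeline*, that is, a finite sequence of *tokens*, each consisting of a value and a duration. Timelines are constrained by *synchronization rules*. A *trigger rule* requires, for every token with a given value, the existence of further tokens whose endpoints satisfy one of several conjunctions of timing constraints (*atoms*). A *trigger-less rule* makes such a demand only once, and is used to state goals.

Over discrete time, plan existence is EXPSPACE-complete [10]. Over dense time it is undecidable, but it is NP-complete when all rules are trigger-less [5]. Bozzelli, Molinari, Montanari, and Peron [3] recovered decidability by combining two restrictions on trigger rules. Under the *future semantics*, no selected token may start before the trigger. In a *simple* rule, each name other than the trigger occurs in at most one atom relating two tokens. If, in addition, all intervals are one-sided, the problem is PSPACE-complete.

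The same authors then proved that the future semantics alone is not enough: future TP is undecidable with one state variable and one-sided intervals [4]. Later work [6] presents this result together with two semantics based on closest witnesses. We know of no published strengthening for the future semantics. In the reduction of [4], the numbers of values, rules, and disjuncts all grow with the simulated machine, and the transition function checks the format of the encoding. Moreover, a trigger and its witness are linked by several atoms, which together express an exact distance. One may hope to regain decidability by limiting these features. For instance, excluding disjunction is one of the conditions that define the well-behaved eager fragment of qualitative TP [9].

In this paper, we show that all these features can be removed at once (Theorem 4). Future TP over dense time is undecidable for one variable with a single value, so that a plan is just a finite sequence of positive reals. The domain has one trigger rule and one goal, both disjunction-free, and the trigger rule does not depend on the input. Its atoms form a path: the trigger occurs in one atom, and every other name in at most two. The price is that this fixed path is long and uses strict as well as non-strict bounds. The goal is not required to be a path.

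The numbers of variables, values, and disjuncts cannot be lowered further, and by [3] "at most two atoms" cannot be replaced by "at most one". We also show that, for these domains, decidability returns if either rule is dropped or if 0 is the only finite endpoint. Finally, if the future semantics is replaced by the standard one, the problem falls into PSPACE (Theorem 11). For simple rules with arbitrary intervals the situation is the opposite [3, 5], so neither semantics is uniformly easier than the other.

The main obstacle is that the last token of a plan must satisfy the trigger rule with itself as its only witness. Hence no atom can say that two tokens are distinct, or that two start times are at least one unit apart. There is also no second value or disjunct that could switch the rule off at the end of a computation. We encode data in the way tokens are subdivided one time unit later, and we use a rule that can collapse onto one long final token only after the computation has halted.

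Copying information with delay one is the usual technique, also employed in [4]. The tiling problem from which we reduce is a variant of Robinson's origin-constrained problem in the hyperbolic plane [14]. The future semantics plays a role similar to that of the "from now on" operator of temporal logic [12], which is known to cause undecidability over data words [11].

## 2 Preliminaries

Let $\mathit{Intv}$ be the set of intervals of non-negative reals with endpoints in $\mathbb N\cup\{\infty\}$. The set $\mathit{Intv}_{(0,\infty)}$ of *one-sided* intervals contains those that are unbounded and those that are left-closed with left endpoint 0. We put
$$\mathcal I=\{\,[0,1],\ [0,1[,\ [0,\infty[,\ [1,\infty[,\ ]1,\infty[\,\}\subseteq \mathit{Intv}_{(0,\infty)}.$$
For a condition $\varphi$, the number $[\varphi]$ is 1 if $\varphi$ holds and 0 otherwise.

### 2.1 The TP Problem

We follow [3, 4], but omit atoms that refer to absolute time, since we never use them.

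**Definition 1.** A *state variable* $x=(V_x,T_x,D_x)$ consists of a finite set $V_x$ of values, a transition function $T_x:V_x\to 2^{V_x}$, and a duration constraint $D_x:V_x\to \mathit{Intv}$. A *timeline* for $x$ is a non-empty finite sequence of *tokens* $(v_0,d_0)\cdots(v_n,d_n)$ with $d_i\in D_x(v_i)$ and $v_{i+1}\in T_x(v_i)$. The $i$-th token has start time $\mathsf s=\sum_{h<i}d_h$ and end time $\mathsf e=\mathsf s+d_i$.

**Definition 2.** An *atom* has the form $o_1\le^{e_1,e_2}_I o_2$, where $o_1,o_2$ are token names, $e_1,e_2\in\{\mathsf s,\mathsf e\}$, and $I\in\mathit{Intv}$. It holds for an assignment of tokens to names if $e_2(o_2)-e_1(o_1)\in I$. An *existential statement* has the form $\exists o_1[x_1=v_1]\cdots\exists o_n[x_n=v_n].\,\mathcal C$, where $\mathcal C$ is a conjunction of atoms and $o_i$ ranges over the tokens of $x_i$ with value $v_i$. *Trigger rules* and *trigger-less rules* have the respective forms
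$$o_0[x_0=v_0]\to\mathcal E_1\vee\dots\vee\mathcal E_d,\qquad \top\to\mathcal E_1\vee\dots\vee\mathcal E_d,$$
where the $\mathcal E_i$ are existential statements in which only the trigger $o_0$, if present, may be free. A rule is *disjunction-free* if $d=1$.

Fix one timeline for each variable. A trigger-less rule is satisfied if some $\mathcal E_i$ holds. A trigger rule is satisfied if, for every token $o_0$ of $x_0$ with value $v_0$, some $\mathcal E_i$ holds. It is satisfied *under the future semantics* if this remains true when the quantifiers range only over tokens that start no earlier than $o_0$.

A *domain* $P=(SV,R)$ consists of finitely many variables and rules. A *plan* is a choice of timelines that satisfies all the rules. In a *future plan*, the trigger rules must be satisfied under the future semantics. The *TP problem* asks whether a given domain has a plan, and the *future TP problem* asks whether it has a future plan.

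**Definition 3.** Let $x_*$ be the variable with a single value $v$, where $T_{x_*}(v)=\{v\}$ and $D_{x_*}(v)=\,]0,\infty[$. We omit $[x_*=v]$ from quantifiers. A *path rule* has the form
$$o_0\to\exists o_1\cdots\exists o_\ell.\ \alpha_1\wedge\dots\wedge\alpha_\ell,$$
where the names are distinct and each atom $\alpha_h$ relates $o_{h-1}$ and $o_h$, in either order. A *goal* is a disjunction-free trigger-less rule. A *path domain* is a domain $(\{x_*\},\{\mathcal R,\mathcal G\})$, where $\mathcal R$ is a path rule, $\mathcal G$ is a goal, and all intervals are in $\mathit{Intv}_{(0,\infty)}$.

## 3 Undecidability of the future TP problem for path domains

This section is devoted to our main result.

**Theorem 4.** *There is a fixed path rule $\mathcal R$ with intervals in $\mathcal I$ for which the following problem is undecidable: given a goal $\mathcal G$ with intervals in $\mathcal I$, does $(\{x_*\},\{\mathcal R,\mathcal G\})$ have a future plan?*

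We reduce from a tiling problem. A *tiling system* consists of a set of tiles $\Theta=\{1,\dots,k\}$ with $k\ge2$, a tile $\mathit{fin}\in\Theta$, and relations $H,V\subseteq\Theta^2$ such that $(\mathit{fin},\mathit{fin})\in H$ and $(a,\mathit{fin})\in V$ for all $a\in\Theta$. A *tiling* is an infinite sequence $\theta_1\theta_2\cdots$ of tiles with
$$(\theta_n,\theta_{n+1})\in H\quad\text{and}\quad(\theta_n,\theta_{2n})\in V\qquad\text{for all }n\ge1 .$$
It is *halting* if it contains $\mathit{fin}$. A *seed* is a word of length at least 3 over $\Theta\setminus\{\mathit{fin}\}$.

**Lemma 5.** *For some fixed tiling system, it is undecidable whether a given seed is a prefix of a halting tiling.*

*Proof.* A transition $(q,\mathit{op},q')$ of a two-counter machine increments, decrements, or tests for zero a counter $c\in\{1,2\}$. By [13], there is a machine with locations $q_0,q_{\mathit{halt}}$ for which it is undecidable, given $h\in\mathbb N$, whether $q_{\mathit{halt}}$ is reachable from the configuration $(q_0,h,0)$. Add a fresh location $q_{\mathit{init}}$ and the transitions
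$$\delta_1=(q_{\mathit{init}},\mathsf{zero}_2,q_{\mathit{init}}),\qquad \delta_2=(q_{\mathit{init}},\mathsf{inc}_1,q_{\mathit{init}}),$$
$$\delta_3=(q_{\mathit{init}},\mathsf{zero}_2,q_0),\qquad \delta_4=(q_{\mathit{halt}},\mathsf{inc}_1,q_{\mathit{halt}}).$$
It is then undecidable whether the run $\delta_1\delta_2^h\delta_3$ from $(q_{\mathit{init}},0,0)$ extends to a run reaching $q_{\mathit{halt}}$.

The tiles other than $\mathit{fin}$, called *proper*, are the tuples $(\delta,\mathit{in},\mathit{out},f,\pi)$, with $\delta$ a transition, $\mathit{in},\mathit{out}\in\{\#,\Box,1,2\}$, and $f,\pi\in\{0,1\}$, that satisfy one of the following:

- $\mathit{in}=\mathit{out}$, and this letter is not $c$ if $\delta$ tests counter $c$ for zero;
- $\delta$ increments $c$ and $(\mathit{in},\mathit{out})=(\Box,c)$;
- $\delta$ decrements $c$ and $(\mathit{in},\mathit{out})=(c,\Box)$.

A pair of proper tiles, the second written with primes, is in $V$ iff $\mathit{in}'=\mathit{out}$. It is in $H$ iff all the following hold:

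- $\pi'=1-\pi$, and $\mathit{in}'=\Box$ if $\pi'=1$;
- if $\mathit{in}'\ne\#$, then $\delta'=\delta$ and $f'=f+[\mathit{in}'\ne\mathit{out}']$;
- if $\mathit{in}'=\#$, then $f'=0$, the source of $\delta'$ is the target of $\delta$, and either $f=1$ or $\delta$ is a zero test.

The only other pairs are those required of every tiling system, and the pairs $(a,\mathit{fin})\in H$ such that the transition of $a$ has source $q_{\mathit{halt}}$.

Call $\{2^\ell,\dots,2^{\ell+1}-1\}$ *level* $\ell$. Consider a tiling with $\theta_1=(\delta_1,\#,\#,0,1)$, before its first $\mathit{fin}$. The $\mathit{in}$-letters of each level after the first are the $\mathit{out}$-letters of the previous one, interleaved with blanks $\Box$. So $\#$ marks exactly the beginnings of the levels, and each level carries one transition. If a level is followed by a proper tile, the flag $f$ ensures that exactly one of its letters is changed, unless the transition is a zero test. Such a level therefore executes its transition correctly, the value of counter $c$ being the number of letters $c$.

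Conversely, every run from $(q_{\mathit{init}},0,0)$ that starts with $\delta_1$ can be written down in this way, since every level after the first has a blank available for an increment. Let $u_h$ consist of $h+2$ levels that describe $\delta_1\delta_2^h\delta_3$.

If a halting tiling extends $u_h$, the tile before its first $\mathit{fin}$ has source $q_{\mathit{halt}}$. The levels preceding that tile's level then form a run that extends $\delta_1\delta_2^h\delta_3$ and reaches $q_{\mathit{halt}}$. Given such a run, we obtain a halting tiling by continuing $u_h$ with the remaining levels, the tile $(\delta_4,\#,\#,0,0)$, and then $\mathit{fin}$ forever. ∎

Theorem 4 follows from Lemma 5 and the next proposition.

**Proposition 6.** *From a tiling system one can construct a path rule $\mathcal R$, and from each seed $u$ a goal $\mathcal G_u$, all with intervals in $\mathcal I$, such that $(\{x_*\},\{\mathcal R,\mathcal G_u\})$ has a future plan iff $u$ is a prefix of a halting tiling.*

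*Proof.* Let $m=k+1\ge3$. We identify the tokens of a timeline with consecutive integers, the first of which is at most $m$. Token $y$ starts at time $t_y$ and ends at time $t_{y+1}$, so the $t_y$ are strictly increasing.

A token $y$ is *aligned* if $t_y+1=t_{y'}$ for some $y'$, where $t_{y'}$ may also be the end of the timeline. We then put $U(y)=y'$. The partial function $U$ is strictly increasing. In particular, $U(y+j)\ge U(y)+j$ whenever $y,\dots,y+j$ are aligned.

For $n\ge1$ and $q=nm$, *block* $n$ consists of the tokens $q,\dots,q+k$. It is *regular* if $q,\dots,q+m$ are aligned and
$$U(q)=2q,\qquad U(q+1)=2q+m,\qquad U(q+m)=2q+2m .$$
In a regular block, the $k$ positive integers $U(q+a+1)-U(q+a)$, for $a\in\Theta$, sum to $k+1$. Hence exactly one of them is 2 and the others are 1. The corresponding $a$ is the *tile* $\theta_n$ of the block, and
$$U(q)=2q,\qquad U(q+j)=2q+m+j-1+[j>\theta_n]\quad(1\le j\le m).\tag{1}$$
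Thus, one time unit later, the first token of block $n$ has become block $2n$. The other $k$ tokens have become block $2n+1$, and the tile records which of them was split in two.

**Steps and walks.** We use six atoms, called *steps*, each leading from a name $o$ to a name $o'$.

| Step | Atom | Meaning when $o,o'$ are the tokens $y,y'$ |
|---|---|---|
| $\mathsf L$ | $o\le^{\mathsf s,\mathsf e}_{[0,\infty[}o'$ | $t_y\le t_{y'+1}$ |
| $\mathsf F$ | $o\le^{\mathsf s,\mathsf e}_{]1,\infty[}o'$ | $t_y+1<t_{y'+1}$ |
| $\mathsf F'$ | $o\le^{\mathsf s,\mathsf e}_{[1,\infty[}o'$ | $t_y+1\le t_{y'+1}$ |
| $\mathsf B$ | $o'\le^{\mathsf s,\mathsf s}_{[0,1]}o$ | $0\le t_y-t_{y'}\le1$ |
| $\mathsf B'$ | $o'\le^{\mathsf s,\mathsf s}_{[0,1[}o$ | $0\le t_y-t_{y'}<1$ |
| $\mathsf B''$ | $o'\le^{\mathsf e,\mathsf e}_{[0,1]}o$ | $0\le t_{y+1}-t_{y'+1}\le1$ |

All six hold when $o$ and $o'$ are the same token of duration 2.

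For a word $w$ of $\ell$ steps, a *$w$-walk* is a sequence of tokens $y_0,\dots,y_\ell$ such that $(y_{h-1},y_h)$ satisfies the $h$-th step, for every $h$. Naming these tokens $o_\ell,\dots,o_0$, in this order, yields a path rule $\mathcal R_w$. Under the future semantics, $\mathcal R_w$ says:

> (∗) every token $i$ is the end of a $w$-walk that visits only tokens $\ge i$.

We say that $w$ *pushes* $y$ to $y'$, written $y\overset{w}{\Rightarrow}y'$, if every $w$-walk that starts at a token $\ge y$ ends at a token $\ge y'$. Such statements compose, and they remain true if $y$ is increased or $y'$ is decreased. We abbreviate $\mathsf S=\mathsf F\mathsf B'$ (successor) and $\mathsf A=\mathsf F'\mathsf B''$ (alignment).

**Claim 7.** *Let $y\ge m$. Both $\mathsf L$ and $\mathsf A$ push $y$ to $y-1$. If $y$ is not an aligned token, then $\mathsf A$ pushes $y$ to $y$. If $y$ is aligned, then*
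$$y\overset{\mathsf F}{\Rightarrow}U(y),\quad U(y)\overset{\mathsf B}{\Rightarrow}y,\quad U(y)+1\overset{\mathsf B}{\Rightarrow}y+1,\quad U(y)\overset{\mathsf B'}{\Rightarrow}y+1,\quad y\overset{\mathsf S}{\Rightarrow}y+1 .$$

*Proof of the claim.* An $\mathsf A$-walk $y_0,y_1,y_2$ with $y_0\ge y$ satisfies $t_y+1\le t_{y_1+1}\le t_{y_2+1}+1$. So $y_2\ge y-1$, and equality forces $t_y+1=t_{y_1+1}$, which means that $y$ is aligned. The statements about single steps follow directly from the table, and the one about $\mathsf S$ follows by composition. ∎

**Definition of $\mathcal R$ and $\mathcal G_u$.** Put
$$\mathit{go}(r,j)=\mathsf F^r\mathsf S^j,\qquad \mathit{back}(r,j)=\mathsf L^j\mathsf B^r,\qquad \mathsf C_a=\mathsf S^a\,\mathsf F\,\mathsf L\,\mathsf B\,\mathsf L^a\quad(a\in\Theta),$$
and let $(j_0,j_1,j_2,j_3,j_4)=(0,1,m,m+1,2m)$. The *tests* $w_1,\dots,w_N$ are the following words, in this order.

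- **(T1)** For $0\le r\le2$ and $1\le j\le 4m$, in lexicographic order: $\mathit{go}(r,j)\,\mathsf A\,\mathit{back}(r,j-1)$.
- **(T2)** For $0\le r\le1$ and $1\le c\le4$, in lexicographic order: first $\mathit{go}(r,j_c)\,\mathsf F\,\mathit{back}(r+1,cm)$, and then $\mathit{go}(r+1,cm)\,\mathsf B\,\mathit{back}(r,j_c)$.
- **(T3)** For $(a,b)\notin H$: $\mathsf S^{m+1}\mathsf C_b\,\mathsf L^m\,\mathsf C_a$. For $(a,b)\notin V$: $\mathsf F\,\mathsf S\,\mathsf C_b\,\mathsf B\,\mathsf C_a$.
- **(T4)** For $a\ne\mathit{fin}$: $\mathsf S\,\mathsf C_a\,\mathsf S\,\mathsf F^3\mathsf A\,\mathsf B'\,\mathsf B^2\,\mathsf L^2$.

We define $\mathcal R=\mathcal R_\Omega$, where
$$\rho=(\mathsf F\,\mathsf S^2\,\mathsf B'\,\mathsf L)^k,\qquad \gamma=\mathsf L^k\,\mathsf F^4\,\mathsf B^4,\qquad \Omega=\rho\,w_N\;\rho\,w_{N-1}\cdots\rho\,w_1\;\gamma .$$
Informally, $\rho$ and $\gamma$ confine the tests to the beginning of the next block, from below and from above respectively. The upper bound imposed by $\gamma$ disappears when a long token starts within four time units. The tests (T4) prevent this from happening before the tile $\mathit{fin}$ is reached.

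For a seed $u$, let $U_u$ be the function on $\{m,\dots,(|u|+1)m\}$ given by (1) when $\theta_1\cdots\theta_{|u|}=u$. The goal $\mathcal G_u$ quantifies names $o_y$, for $m\le y\le2(|u|+1)m$, and states that:

- each $o_{y+1}$ starts when $o_y$ ends (two atoms with interval $[0,\infty[$);
- $o_{U_u(y)}$ starts exactly one unit after $o_y$ starts, whenever $U_u(y)$ is defined (two atoms with intervals $[0,1]$ and $[1,\infty[$);
- for every test $w$, there is a $w$-walk from $o_m$ to $o_m$ (with fresh quantified names for the inner tokens).

**What the tests enforce.** A positive multiple $p$ of $m$ is *anchored* if $p$, $2p$, and $4p$ are aligned, $U(p)=2p$, and $U(2p)=4p$. A test $w$ *passes* at $p$ if some $w$-walk starts at a token $\ge p$ and ends at a token $\le p$. Equivalently, $w$ does not push $p$ to $p+1$.

For anchored $p$ and $r\le 2$, Claim 7 gives two facts that we use freely. First, $\mathit{back}(r,j)$ pushes $2^rp+j+1$ to $p+1$. Second, $\mathit{go}(r,j)$ pushes $p$ to $2^rp+j$, provided that $2^rp,\dots,2^rp+j-1$ are aligned.

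**Claim 8.** *Suppose that $p=nm$ is anchored and all tests pass at $p$. Then:*

1. *$2^rp+j$ is aligned for $0\le r\le2$ and $0\le j\le4m$;*
2. *blocks $n$, $n+1$, $2n$, and $2n+1$ are regular;*
3. *$(\theta_n,\theta_{n+1})\in H$ and $(\theta_n,\theta_{2n})\in V$;*
4. *if $\theta_n\ne\mathit{fin}$, then $U^r(p+2)$ is aligned for $0\le r\le3$.*

*Proof of the claim.* *Item 1.* We use induction on $j$. The case $j=0$ holds because $p$ is anchored. For $j\geq 1$, the word $\mathit{go}(r,j)$ pushes $p$ to $y=2^rp+j$. If $y$ were not an aligned token, $\mathsf A$ would push $y$ to $y$, and $\mathit{back}(r,j-1)$ would push $y$ to $p+1$. The test would then fail.

*Item 2.* Let $y=2^rp+j_c$ and $y'=2^{r+1}p+cm$. If $U(y)>y'$, the first test for $(r,c)$ gives $p\Rightarrow y\Rightarrow y'+1\Rightarrow p+1$. If $U(y)<y'$, the second gives $p\Rightarrow y'\Rightarrow y+1\Rightarrow p+1$. Hence
$$U(2^rp+j_c)=2^{r+1}p+cm .\tag{2}$$
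This also holds for $c=0$, because $p$ is anchored. For $r\le1$ and $c\le4$, these are the equations that express regularity of the four blocks.

*Item 3.* If a regular block starts at $q$ and has tile $a$, then $\mathsf C_a$ pushes $q+1$ to $q+1$:
$$q+1\overset{\mathsf S^a}{\Rightarrow}q+a+1\overset{\mathsf F}{\Rightarrow}U(q+a)+2\overset{\mathsf L}{\Rightarrow}U(q+a)+1\overset{\mathsf B}{\Rightarrow}q+a+1\overset{\mathsf L^a}{\Rightarrow}q+1 .$$
If $(\theta_n,\theta_{n+1})\notin H$, the corresponding test therefore gives
$$p\Rightarrow p+m+1\Rightarrow p+m+1\Rightarrow p+1\Rightarrow p+1 .$$
If $(\theta_n,\theta_{2n})\notin V$, the corresponding test gives
$$p\Rightarrow2p\Rightarrow2p+1\Rightarrow2p+1\Rightarrow p+1\Rightarrow p+1 .$$
Both contradict the assumption that all tests pass.

*Item 4.* By items 1 and 2, $U$ maps $[p,p+m]$ into $[2p,2p+2m]$, and the latter into $[4p,4p+4m]$. All tokens in these ranges are aligned. So $U^r(p+2)$ is aligned for $r\le2$, and
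$$U^3(p+2)\overset{\mathsf B'}{\Rightarrow}U^2(p+2)+1\overset{\mathsf B^2}{\Rightarrow}p+3\overset{\mathsf L^2}{\Rightarrow}p+1 .\tag{3}$$
For $a=\theta_n$, the word $\mathsf S\,\mathsf C_a\,\mathsf S\,\mathsf F^3$ pushes $p$ to $U^3(p+2)$. If this were not an aligned token, $\mathsf A$ would push it to itself, and by (3) the test (T4) for $a$ would fail. ∎

The next claim is what allows us to concatenate all the tests into one path.

**Claim 9.** *If $p$ is anchored and $w_1,\dots,w_h$ pass at $p$, then $w_h$ pushes $p+m$ to $p+1$.*

*Proof of the claim.* In the proof of Claim 8, each alignment in item 1 and each instance of (2) was derived from its own tests and earlier ones. We may thus use these facts as far as $w_1,\dots,w_h$ provide them.

(T1) Earlier tests give $p+1\overset{\mathsf F^r}{\Rightarrow}2^rp+1$. Since $2^rp+1,\dots,2^rp+j$ are aligned, we continue with
$$2^rp+1\overset{\mathsf S^j}{\Rightarrow}2^rp+j+1\overset{\mathsf A}{\Rightarrow}2^rp+j\Rightarrow p+1 .$$

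(T2) Now item 1 of Claim 8 is fully available. In the first test, $\mathit{go}(r,j_c)$ pushes $p+m$ to $2^rp+j_c+m$. By (2) for $c-1$,
$$U(2^rp+j_c+m)\ \ge\ U(2^rp+j_{c-1})+m+1\ =\ 2^{r+1}p+cm+1,$$
and $\mathit{back}(r+1,cm)$ pushes this to $p+1$. For the second test, (2) is available for $c$, so
$$p+1\Rightarrow2^{r+1}p+cm+1\overset{\mathsf B}{\Rightarrow}2^rp+j_c+1\Rightarrow p+1 .$$

(T3) Now items 1 and 2 are available. If $y,\dots,y+a$ are aligned, then $\mathsf C_a$ pushes $y$ to $y-1$, because $U(y+a)-1\ge U(y+a-1)$. The two kinds of tests thus give
$$p+m\Rightarrow p+2m+1\Rightarrow p+2m\Rightarrow p+m\Rightarrow p+m-1,$$
$$p+m\Rightarrow2p+2m\Rightarrow2p+2m+1\Rightarrow2p+2m\Rightarrow p+m\Rightarrow p+m-1,$$
and $p+m-1\ge p+1$.

(T4) Likewise, $\mathsf S\,\mathsf C_a\,\mathsf S$ pushes $p+m$ to $p+m+1$, and hence to $p+3$. As $p+3\le p+m$, the word $\mathsf F^3$ pushes $p+3$ to $U^3(p+3)\ge U^3(p+2)+1$. Then $\mathsf A$ pushes this to $U^3(p+2)$. We conclude by (3), which uses only items 1 and 2. ∎

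**From future plans to tilings.** Consider a future plan, and number its tokens so that the witness of $o_m$ in $\mathcal G_u$ is token $m$. The witness of $o_y$ is then token $y$. So blocks $1,\dots,|u|$ are regular, and their tiles spell $u$. Call $n$ *good* if $nm$ is anchored and all tests pass at $nm$. Since $|u|\ge3$, the goal ensures that 1 is good.

**Claim 10.** *If $n$ is good and $\theta_n\ne\mathit{fin}$, then $n+1$ is good.*

*Proof of the claim.* Let $p=nm$ and $p'=p+m$. By items 1 and 2 of Claim 8, $p'$ is anchored. Moreover, for $q\in\{p,p'\}$, the block starting at $q$ is regular and the tokens $2q,\dots,2q+2m$ are aligned. Hence, for $1\le j\le k$,
$$q+j\overset{\mathsf F}{\Rightarrow}U(q+j)\overset{\mathsf S^2}{\Rightarrow}U(q+j)+2\ \ge\ U(q+j+1)\overset{\mathsf B'}{\Rightarrow}q+j+2\overset{\mathsf L}{\Rightarrow}q+j+1 .$$
By item 4, $\mathsf F^4\mathsf B^4$ pushes $p+2$ to $p+2$. Altogether,
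$$p+1\overset{\rho}{\Rightarrow}p',\qquad p'+1\overset{\rho}{\Rightarrow}p'+m,\qquad p'+1\overset{\gamma}{\Rightarrow}p+2 .\tag{4}$$

Apply (∗) to the token $p+1$, and split the resulting walk according to the factors of $\Omega$. Each $\rho$-part starts at a token $\ge p+1$; this is where the future semantics is used. By (4), each $w_h$-part starts at a token $\ge p'$.

We show by induction on $h$ that the $w_h$-part ends at a token $\le p'$. For $h=1$, this follows from the last statement in (4), since the whole walk ends at $p+1$. Suppose it holds for $1,\dots,h$, where $h<N$. Then $w_1,\dots,w_h$ pass at $p'$. By Claim 9, the $w_h$-part starts before $p'+m$. By (4), the $\rho$-part preceding it starts at a token $\le p'$, and this token is the end of the $w_{h+1}$-part. Hence all tests pass at $p'$. ∎

Since the timeline is finite, there is a $K$ such that $1,\dots,K$ are good and $\theta_K=\mathit{fin}$. We have $K>|u|$, because $u$ does not contain $\mathit{fin}$. By item 3 of Claim 8 and the assumptions on $\mathit{fin}$, the sequence $\theta_1\cdots\theta_K\,\mathit{fin}\,\mathit{fin}\cdots$ is a halting tiling with prefix $u$.

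**From tilings to future plans.** Let $\theta_1\theta_2\cdots$ be a tiling with prefix $u$ and $\theta_K=\mathit{fin}$, so that $K>|u|$. We now take (1) as the *definition* of $U$ on all integers $\ge m$. This function is strictly increasing and satisfies $U(y)>y$.

There are reals $0=t_m<t_{m+1}<\cdots$ with $t_{U(y)}=t_y+1$ for all $y$. To construct them, put $t_{m+j}=j/m$ for $0\le j\le m$. For each $\ell\ge0$, the function $U$ maps $[2^\ell m,2^{\ell+1}m]$ increasingly into $[2^{\ell+1}m,2^{\ell+2}m]$, sending endpoints to endpoints. Inductively, define $t$ on the image by the required equation, and fill the gaps by linear interpolation.

Let $z=U^4(Km+1)$. The plan consists of the tokens $m,\dots,z-1$ with these endpoints, followed by a last token $z$ that starts at $t_z$ and has duration 2. Among the tokens before $z$, the following moves satisfy their atoms:

- $\mathsf L$ from $y$ to $y$ or to $y-1$;
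- $\mathsf F$ from $y$ to $U(y)$;
- $\mathsf B$ from $y$ to $y'$ if $y'\le y\le U(y')$, and $\mathsf B'$ from $y$ to $y'$ if $y'\le y<U(y')$;
- $\mathsf S$ from $y$ through $U(y)$ to $y+1$;
- $\mathsf A$ from $y$ through $U(y)-1$ to $y-1$.

Let a block start at $q$ and have tile $\theta$, and let $\varepsilon\in\{0,1\}$ and $\varepsilon'=\varepsilon\cdot[\theta=a]$. These moves give a $\mathsf C_a$-walk
$$q+\varepsilon\ \to\ q+a+\varepsilon\ \to\ U(q+a)+\varepsilon+\varepsilon'\ \to\ U(q+a)+\varepsilon'\ \to\ q+a+\varepsilon'\ \to\ q+\varepsilon' .\tag{5}$$

Now let $p=nm$ with $n\le K$. We exhibit a walk from $p$ to $p$ for $\rho$ and for each test.

- For $\rho$, repeat $p\to2p\to2p+2\to p+1\to p$. The $\mathsf B'$-move is allowed because $2p+2<2p+m=U(p+1)$.
- For (T1) and (T2), $\mathit{go}(r,j)$ leads from $p$ to $2^rp+j$, and $\mathit{back}(r,j)$ leads from there to $p$. The middle moves are in the list above, since (1) implies (2).
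- For (T3), by (5), the final factor $\mathsf C_a$ is entered at $p+[\theta_{n+1}=b]$ or at $p+[\theta_{2n}=b]$, respectively. It then leads to $p$, because the forbidden pair $(a,b)$ does not occur.
- For (T4), the prefix $\mathsf S\,\mathsf C_a\,\mathsf S$ leads to $y=p+1+[\theta_n=a]$. We continue with
$$y\to U^3(y)\to U^4(y)-1\to U^3(y)-1\to U^2(y)\to y\to p .$$

All these walks stay in $[p,z-1]$. In the first three cases, they do not go beyond $8p+8m\le16Km=U^4(Km)<z$. In the last case, the largest token is $U^4(y)-1$, and $y\le Km+1$ because either $n<K$ or $\theta_n=\mathit{fin}\ne a$.

In particular, the assignment $o_y\mapsto y$, together with the walks for $p=m$, satisfies $\mathcal G_u$. It remains to check (∗) for $\Omega$ and each token $i$.

If $i\le Km$, let $p$ be the least multiple of $m$ with $p\ge i$, so that $p-i\le k$. Follow $\rho\,w_N\cdots\rho\,w_1$ along the above walks from $p$ to $p$. Then follow $\mathsf L^k$ to $i$, $\mathsf F^4$ to $U^4(i)<z$, and $\mathsf B^4$ back to $i$. Only tokens $\ge i$ are visited.

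If $i>Km$, stay at the token $z$ throughout $\Omega$, except for the final factor $\mathsf B^4$. This is possible because $z$ has duration 2. For $0\le r\le4$, let $y_r=\min(U^r(i),z)$. Then $y_4=z$, $y_0=i$, and $t_{y_r}=\min(t_i+r,t_z)$. Hence $y_4,y_3,y_2,y_1,y_0$ is a $\mathsf B^4$-walk through tokens $\ge i$.

The timeline is therefore a future plan, and Proposition 6 is proved. ∎

## 4 Decidability of the neighbouring cases

We now show that Theorem 4 depends on the future semantics, on both rules, and on the constant 1.

**Theorem 11.** *For path domains, the TP problem (under the standard semantics) is in PSPACE. The future TP problem for path domains becomes decidable if (i) the trigger rule is dropped, or (ii) the goal is dropped, or (iii) all interval endpoints are in $\{0,\infty\}$.*

*Proof.* Under the standard semantics, a timeline satisfies a path rule with atoms $\alpha_1,\dots,\alpha_\ell$ iff there are sets of tokens $X_0,\dots,X_\ell$ such that $X_0$ contains all tokens and, for each $h$, every token of $X_{h-1}$ satisfies $\alpha_h$ together with some token of $X_h$. In one direction, let $X_h$ collect the witnesses of $o_h$. In the other, choose the witnesses one after another.

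We view a timeline as a finite timed word whose events are the distinct endpoints of its tokens. A timed automaton [1] checks that the timestamps start at 0 and increase strictly. It guesses the sets containing a token when that token starts, and remembers them until it ends.

Let $I$ be the interval of $\alpha_h$. Let $E$ and $E'$ be the sets of those endpoints of tokens in $X_{h-1}$ and $X_h$, respectively, to which $\alpha_h$ refers. The $h$-th condition says that every event in $E$ has a partner in $E'$ at a distance in $I$, in a direction fixed by $\alpha_h$. Here "later" and "earlier" include the event itself. As for one-sided modalities in [2], when $E\neq\emptyset$ the condition amounts to the following.

- *Later partner, $I$ bounded.* Each $E'$-event is at a distance in $I$ from the oldest $E$-event still waiting for a partner, if there is one, and no event is waiting at the end.
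- *Later partner, $I$ unbounded.* The last $E'$-event follows the last $E$-event at a distance in $I$.
- *Earlier partner, $I$ bounded.* At each $E$-event, the most recent $E'$-event exists and is at a distance in $I$.
- *Earlier partner, $I$ unbounded.* The first $E'$-event precedes the first $E$-event at a distance in $I$.

Each case can be checked nondeterministically with one clock and constantly many states. For the goal, the automaton guesses the witnesses, resets a separate clock at each of their endpoints, and checks each atom at the later of its two events.

The product automaton has polynomially many clocks. Its states and transitions have polynomial-size descriptions and can be recognized in polynomial time. Exploring its region graph [1] on the fly decides non-emptiness in polynomial space.

We turn to the future semantics. In case (i), the two semantics coincide, so the first statement applies. In case (ii), the last token of a future plan is its own witness for every name, so this token alone is a future plan. It thus suffices to check timelines with one token, for which each atom restricts the duration to a possibly empty interval. In case (iii), the truth of an atom depends only on the order of the token endpoints. Plan existence is then the satisfiability of a first-order sentence over finite linear orders, which is decidable [7]. ∎

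## References

[1] R. Alur and D. L. Dill. A theory of timed automata. *Theoretical Computer Science* 126, 1994.

[2] R. Alur, T. Feder, and T. A. Henzinger. The benefits of relaxing punctuality. *Journal of the ACM* 43, 1996.

[3] L. Bozzelli, A. Molinari, A. Montanari, and A. Peron. Complexity of timeline-based planning over dense temporal domains: exploring the middle ground. *GandALF*, 2018. arXiv:1809.03103.

[4] L. Bozzelli, A. Molinari, A. Montanari, and A. Peron. Undecidability of future timeline-based planning over dense temporal domains. arXiv:1904.09184, 2019.

[5] L. Bozzelli, A. Molinari, A. Montanari, A. Peron, and G. Woeginger. Timeline-based planning over dense temporal domains. *Theoretical Computer Science*, 2020.

[6] L. Bozzelli, A. Montanari, and A. Peron. Complexity issues for timeline-based planning over dense time under future and minimal semantics. *Theoretical Computer Science*, 2022.

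[7] J. R. Büchi. Weak second-order arithmetic and finite automata. *Zeitschrift für mathematische Logik und Grundlagen der Mathematik* 6, 1960.

[8] M. Cialdea Mayer, A. Orlandini, and A. Umbrico. Planning and execution with flexible timelines: a formal account. *Acta Informatica* 53, 2016.

[9] D. Della Monica, A. Montanari, and P. Sala. Synthesis of timeline-based planning strategies avoiding determinization. arXiv:2507.17988, 2025.

[10] N. Gigante, A. Montanari, M. Cialdea Mayer, and A. Orlandini. Complexity of timeline-based planning. *ICAPS*, 2017.

[11] A. Kara, T. Schwentick, and T. Zeume. Temporal logics on words with multiple data values. *FSTTCS*, 2010. arXiv:1010.1139.

[12] F. Laroussinie, N. Markey, and Ph. Schnoebelen. Temporal logic with forgettable past. *LICS*, 2002.

[13] M. L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[14] R. M. Robinson. Undecidable tiling problems in the hyperbolic plane. *Inventiones Mathematicae* 44, 259–264, 1978.
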